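\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{array}
\usepackage{cite}
\newtheorem{myDef}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\exc}{\operatorname{exc}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{What $K$-Point Convex Integration Certifies About Optimal Transport: Sharp Orders in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The adversarial defense OTAD treats the map from training inputs to features as an optimal transport map with an $l$-strongly convex and $L$-smooth potential, and it tests this hypothesis on $K$ points at a time. We determine, up to absolute constants, how much such tests can certify. Let $0\le l<L$ and $K\ge3$. Consider a finite data set in $\R^d$ whose inputs have diameter at most $D$ and in which every $K$ points pass the test. The worst-case uniform distance from the features to the gradient of a single such potential is zero for $d=1$, of order $(L-l)D/(\sqrt K\log K)$ for $d=2$, and of order $(L-l)D/\sqrt K$ for all $d\ge3$. The lower bounds hold on average over the data and against every convex potential. We also consider matchings between sets of diameter at most one that no exchange among $K$ pairs improves. Their worst-case excess in mean squared cost has order $1/(K\log^2K)$ in the plane and $1/K$ in higher dimensions. The logarithm comes from a packing theorem that also yields a sharp quantitative Sard theorem. If a function on the unit square has a $1$-Lipschitz gradient, then the values it takes where the gradient has norm at most $\delta\le1/2$ have measure $O(1/\log^2(1/\delta))$.
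\end{abstract}

\section{Introduction}
\IEEEPARstart{S}{mall} perturbations of an input can change the prediction of a deep neural network, and a Lipschitz feature map limits the damage they do. Gai, Wang and Zhang \cite{otad} proposed to obtain such a map from the regularity of optimal transport. Their model, OTAD, first trains a residual network that sends inputs $x_i\in\R^d$ to features $z_i\in\R^d$. It regards the pairs $(x_i,z_i)$ as samples of an optimal transport map $\nabla\phi$, with $\phi$ locally $l$-strongly convex and $L$-smooth. At inference time it selects $K$ training points near the query, typically five or ten, and solves a convex integration problem (CIP). That is, it tests whether such a potential fits the $K$ selected pairs and then evaluates the gradient of a fitting potential at the query.

Each query has its own potential, and the model never examines more than $K$ pairs together. This raises a question about the whole approach. Suppose that the test succeeds for \emph{every} choice of $K$ pairs, which is the best possible outcome under any rule for selecting neighbors. How close must the learned features be to one optimal transport map?

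If the values of the potential were part of the data, tests on two points would settle the matter \cite{thg}. OTAD observes only gradients, and then no fixed $K$ suffices. The classical obstruction is a rotation of the plane by the angle $\pi/K$ \cite{asplund,bartz}. It agrees with an optimal transport map on any $K$ points, but it is not one. However, on the unit disk it differs from the identity by only $O(1/K)$, and its excess transport cost is $O(1/K^2)$.

In this paper we show that the worst case is much larger, and we find its order in every dimension and for all $0\le l<L$ and $K\ge3$ (Table~\ref{tab}). Theorem~\ref{thm:upper} constructs one globally $L$-smooth and $l$-strongly convex potential whose gradient fits every feature within the stated error. Theorem~\ref{thm:lower} gives data for which no convex potential does better by more than a constant factor, even on average. In dimension three or more, certifying a small relative error $\eta$ therefore takes tests on order $\eta^{-2}$ points, whatever metric is used to find neighbors.

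\begin{table}[t]
\centering
\caption{Worst-case orders when every $K\ge3$ pairs pass the test, $0\le l<L$, and the inputs have diameter at most $D$.}
\label{tab}
\renewcommand{\arraystretch}{2.3}
\begin{tabular}{ccc}
\hline
Dimension & Feature error & Excess transport cost\\
\hline
$d=1$ & $0$ & $0$\\
$d=2$ & $\dfrac{(L-l)D}{\sqrt K\log K}$ & $\dfrac{(L-l)^2D^2}{LK\log^2K}$\\
$d\ge3$ & $\dfrac{(L-l)D}{\sqrt K}$ & $\dfrac{(L-l)^2D^2}{LK}$\\[4pt]
\hline
\end{tabular}
\end{table}

The upper bound for $d\ge3$ is elementary. Our main contributions are the matching examples and the exact order in the plane. Both start from one observation. If the data pass all the tests but admit no common potential, then a rescaled copy of the inputs contains at least $K/2$ points $y_1,y_2,\dots$ with $\|y_s-y_t\|^2\ge|s-t|$. In $\R^3$, $n$ such points fit in a set of diameter $O(\sqrt n)$. In the plane, a count of area allows the same diameter, but we prove that the least possible order is $\sqrt n\log n$. This packing theorem also determines the rate in Sard's theorem for planar functions with Lipschitz gradient (Corollary~\ref{cor:sard}).

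Section II reviews earlier work, and Section III fixes notation. Section IV proves the upper bounds. Section V constructs the matching examples and draws the consequences. Section VI discusses what remains open.

\section{Related works}
\subsection{Smooth convex interpolation}
Taylor, Hendrickx and Glineur \cite{thg} characterized the finite families of values and gradients that come from a smooth strongly convex function. Azagra, Le Gruyer and Mudarra \cite{alm} treated smooth convex extension from arbitrary sets. Paty, d'Aspremont and Cuturi \cite{paty} used the interpolation inequalities to fit one regular Brenier potential to the data, or one to each cell of a partition. OTAD \cite{otad} applies them to a neighbor set that changes with the query. We measure the gap between these two uses.

\subsection{Cyclic monotonicity of finite order}
By Rockafellar's theorem \cite{rock}, a set of pairs lies in the subdifferential of a convex function exactly when it is cyclically monotone. Asplund \cite{asplund} showed by rotations that cycles of bounded length do not suffice. Operators that are monotone on cycles of bounded length have been studied through Fitzpatrick functions \cite{bartz} and variational representations \cite{gg}. Cycles of length two do suffice for maps with a convex domain and a finite range \cite{sy}. Our domain is an arbitrary finite set, so no argument can subdivide a segment between two inputs.

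A bound on the excess cost can be obtained by sampling $K$ pairs and using the convergence of empirical measures \cite{fg}, but its exponent deteriorates with $d$. Cutting a long cycle into pieces of length $K$ gives the dimension-free bound $O(1/K)$, and we claim no novelty for that estimate. To our knowledge, its sharpness in a fixed dimension and its failure to be sharp in the plane are new. Our upper bounds use the standard potentials associated with an extremal mean cycle \cite{karp}, Minty's parametrization \cite{minty}, and the argument of Br{\o}ndsted and Rockafellar \cite{br}.

\subsection{Critical values and fractal arcs}
Whitney \cite{whitney} constructed a function that is not constant on an arc of critical points, and Norton \cite{norton} related this phenomenon to fractal quasi-arcs. Assouad \cite{assouad} studied Euclidean embeddings of metrics such as $|s-t|^{1/2}$; see Naor and Ren \cite{nr} for recent work on Euclidean snowflakes. Our examples combine Whitney's idea with Osgood's method of opening gaps in the Peano curve \cite{osgood}.

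Bates \cite{bates} proved that the critical values of a $C^{1,1}$ function on the plane have measure zero. Yomdin \cite{yomdin} bounded the covering numbers of near-critical values. At this borderline smoothness, his estimate bounds their measure by a constant that does not tend to zero with the threshold on the gradient. Corollary~\ref{cor:sard} gives the sharp rate of decay.

\section{Background}
Norms are Euclidean, and $c,C$ denote positive absolute constants that may change between occurrences. A data set is a finite family $S=\{(x_i,z_i)\}_{i=1}^n$ in $\R^d\times\R^d$. Throughout, $K\ge3$, $0\le l<L<\infty$, and
\begin{equation}
\rho_d(K)=\begin{cases}\sqrt K\log K,& d=2,\\ \sqrt K,& d\ge3.\end{cases}
\end{equation}

\subsection{Optimal transport}
A cycle of length $m\ge1$ is a list of distinct indices $i_0,\dots,i_{m-1}$, with the convention $i_m=i_0$. Its \emph{gain} is
\[
\sum_{t=0}^{m-1}\ip{z_{i_t}}{x_{i_{t+1}}-x_{i_t}}.
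\]
The data set is \emph{$K$-cyclically monotone} if no cycle of length at most $K$ has positive gain, and \emph{cyclically monotone} if no cycle does. Samples of a subgradient of a convex function are cyclically monotone. The \emph{defect} $\varepsilon(S)$ is the largest ratio of gain to length over all cycles. It is nonnegative, because a cycle of length one has gain zero.

The \emph{excess transport cost} of $S$ is
\[
\exc(S)=\frac1n\sum_i\|x_i-z_i\|^2-\min_\pi\frac1n\sum_i\|x_{\pi(i)}-z_i\|^2,
\]
where $\pi$ ranges over permutations. The minimum is the squared Wasserstein distance between the two empirical measures. Expanding the squares and splitting $\pi$ into cycles gives
\begin{equation}\label{eq:exc}
\exc(S)=\frac2n\max_\pi\sum_i\ip{z_i}{x_{\pi(i)}-x_i}\le2\varepsilon(S).
\end{equation}
The same expansion shows that $S$ is $K$-cyclically monotone exactly when no exchange among at most $K$ pairs lowers the cost.

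\subsection{Convex integration}
Let $\F_{l,L}$ be the class of $l$-strongly convex functions on $\R^d$ with $L$-Lipschitz gradient. Its members are the functions $\frac l2\|x\|^2+(L-l)F(x)$ with $F\in\F_{0,1}$.

\begin{myDef}
A data set is \emph{$\F_{l,L}$-integrable} if some $\phi\in\F_{l,L}$ satisfies $\nabla\phi(x_i)=z_i$ for all $i$. It is \emph{$K$-wise $\F_{l,L}$-integrable} if each subfamily of at most $K$ pairs is $\F_{l,L}$-integrable.
\end{myDef}

We use the following interpolation theorem; see \cite{thg} for finite sets and \cite[Proposition 2.1 and Theorem 2.4]{alm} for general sets. Given $E\subset\R^d$, $f:E\to\R$ and $g:E\to\R^d$, there is $F\in\F_{0,1}$ with $F=f$ and $\nabla F=g$ on $E$ if and only if, for all $p,q\in E$,
\begin{equation}\label{eq:interp}
f(q)-f(p)-\ip{g(p)}{q-p}-\tfrac12\|g(q)-g(p)\|^2\ge0.
\end{equation}
After normalization, the test in OTAD asks whether these inequalities on a neighbor set can be solved for the unknown values of $f$.

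\section{What the tests certify}
\subsection{The geometry of a worst cycle}
The first lemma shows that points far apart along a worst cycle must also be far apart in space.

\begin{lemma}\label{lem:cycle}
Let $\{(a_i,g_i)\}$ be a data set with defect $\varepsilon$. There are numbers $v_i$ such that, for all $i,j$,
\begin{equation}\label{eq:slack}
B(i,j):=v_j-v_i-\ip{g_i}{a_j-a_i}\ge-\varepsilon.
\end{equation}
If the set is $K$-cyclically monotone and $\varepsilon>0$, then there are indices $i_0,\dots,i_{K-1}$ such that the points $y_t=a_{i_t}+g_{i_t}$ satisfy
\begin{equation}\label{eq:spread}
\|y_t-y_s\|^2\ge4(t-s-1)\varepsilon\qquad(0\le s<t<K).
\end{equation}
\end{lemma}

\begin{IEEEproof}
Give the directed edge $(i,j)$ the weight $\ip{g_i}{a_j-a_i}-\varepsilon$. No cycle has positive weight. Hence the largest weight $v_j$ of a walk ending at $j$ is finite, and these numbers satisfy (\ref{eq:slack}).

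The sum of $B$ around a cycle is the negative of its gain. Take a cycle $i_0,\dots,i_{m-1}$ with gain $m\varepsilon>0$. Then $m>K$, and (\ref{eq:slack}) forces $B=-\varepsilon$ on each of its edges. For $s<t<K$, the cycle $i_s,\dots,i_t$ has length at most $K$, so
\[
-(t-s)\varepsilon+B(i_t,i_s)\ge0.
\]
Together with $B(i_s,i_t)\ge-\varepsilon$, this gives
\begin{align*}
\ip{g_{i_t}-g_{i_s}}{a_{i_t}-a_{i_s}}&=B(i_s,i_t)+B(i_t,i_s)\\
&\ge(t-s-1)\varepsilon.
\end{align*}
Now use $\|a+g\|^2\ge4\ip ag$.
\end{IEEEproof}

\subsection{Packing chains in the plane}
\begin{myDef}
A \emph{chain} is a finite set $P\subset\R^2$ with an injective labeling $t:P\to\mathbb Z$ such that $|t(p)-t(q)|\le\|p-q\|^2$ for all $p,q\in P$.
\end{myDef}

A chain in a square of side $R\ge1$ has $O(R^2)$ points for two separate reasons: its points are $1$-separated, and its labels lie in an interval of length $2R^2$. The next theorem shows that the two constraints conflict. A chain needs gaps at every scale so that its labels can vary, and these gaps use up area.

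\begin{theorem}\label{thm:chain}
For every integer $J\ge1$, a chain in $[0,2^J)^2$ has at most $C4^J/J^2$ points. Consequently, a chain with $n\ge2$ points has diameter at least $c\sqrt n\log n$.
\end{theorem}

\begin{IEEEproof}
Write $\#$ for cardinality and $|\cdot|$ for area. Let $M_J$ be the maximum of $\#P/4^J$ over chains in $Q_0=[0,2^J)^2$. A square of side $1/2$ holds at most one point, so $0<M_J\le4$. We prove that
\begin{equation}\label{eq:rec}
M_J\le\frac18M_{\lceil J/2\rceil}+\frac{C_1}{J^2}\qquad(J\ge384),
\end{equation}
where $C_1=290\cdot768^2$. Fix $J\ge384$ and a chain $P$ attaining $M_J$, and put $k_0=\lceil J/2\rceil$. All dyadic squares are half-open.

\emph{Step 1: a tiling.} Call a dyadic square $Q$ \emph{sparse} if $\#(P\cap Q)<\frac12M_J|Q|$. Starting from $Q_0$, which is not sparse, split each square into four until it is sparse or has side $2^{k_0}$. Call the resulting squares \emph{tiles}. Let $P'$ be the set of points of $P$ in tiles that are not sparse. Those tiles have side $2^{k_0}$, and
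\begin{equation}\label{eq:half}
\#P'\ge\tfrac12M_J4^J.
\end{equation}

The parent of a tile $T$ is not sparse, so it contains a point $p_T\in P$. Define a step function $\tau$ on $Q_0$ by $\tau=t(p_T)$ on $T$. The parent of a tile of side $s$ has diameter $2\sqrt2\,s$. Therefore
\begin{equation}\label{eq:label}
|t(p)-\tau(p)|\le8\cdot4^{k_0}\qquad(p\in P').
\end{equation}
For the same reason, if the closures of tiles $T,T'$ of sides $s,s'$ meet, then
\begin{equation}\label{eq:adj}
|t(p_T)-t(p_{T'})|\le8(s+s')^2\le16(|T|+|T'|).
\end{equation}

\emph{Step 2: a scale with few tiles.} Let $\alpha_i$ be the fraction of $Q_0$ covered by tiles of side $2^i$, and put
\[
\beta_j=\sum_i\alpha_i2^{-|i-j|},\qquad\text{so that}\qquad\sum_{j\in\mathbb Z}\beta_j=3.
\]
Let $h\ge0$ be the integer with $2^h\le J/384<2^{h+1}$. The interval $[k_0,J-h]$ contains at least $J/4$ integers. One of them, $j$, has $\beta_j\le12/J$, and hence $2^h\beta_j\le1/32$.

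A \emph{block} is a dyadic square of side $2^{j+h}$ that is a union of tiles. Any other dyadic square of this size in $Q_0$ lies strictly inside a tile, which must be sparse. So the blocks cover $P'$. A \emph{cell} is a dyadic square of side $2^{k_0}$. The cells of each block form rows and columns, and $\tau$ is constant on each cell.

\emph{Step 3: the labels vary little along most rows.} Call a row or column of a block \emph{bad} if the tiles meeting it have total area at least $4^j$. On a row or column that is not bad, summing (\ref{eq:adj}) over consecutive tiles shows that $\tau$ varies by at most $32\cdot4^j$.

For a bad row, the sum of $\min\{1,|T|/4^j\}$ over the tiles meeting it is at least one. There are $\alpha_i4^{J-i}$ tiles of side $2^i$. The rows meeting any one of them have total area at most $2^i\cdot2^{j+h}$. Hence the bad rows have total area at most
\[
\sum_i\alpha_i4^{J-i}\,2^{i+j+h}\min\{1,4^{i-j}\}=4^J2^h\beta_j\le\frac{4^J}{32}.
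\]
The same bound holds for the bad columns.

\emph{Step 4: counting.} Let $E$ be the union of the bad rows and of the blocks whose columns are all bad. It is a union of cells, and $|E|\le4^J/16$. Subsets and translates of chains are chains, so
\begin{equation}\label{eq:bad}
\#(P\cap E)\le\tfrac1{16}M_{k_0}4^J.
\end{equation}

Consider a block with a column that is not bad, and let $\tau_0$ be a value of $\tau$ on this column. Every row of the block crosses the column. Hence $|\tau-\tau_0|\le64\cdot4^j$ on each row that is not bad. By (\ref{eq:label}), each point of $P'\setminus E$ in the block has a label within $72\cdot4^j$ of $\tau_0$. The labels are distinct integers, so there are at most $145\cdot4^j$ such points.

There are at most $4^{J-j-h}$ blocks. With (\ref{eq:half}) and (\ref{eq:bad}), this gives
\[
\tfrac12M_J\le\tfrac1{16}M_{k_0}+145\cdot4^{-h}.
\]
Since $2^{-h}<768/J$, we have proved (\ref{eq:rec}).

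\emph{Step 5: induction.} The bound $M_J\le2C_1/J^2$ holds for $1\le J<384$ because $M_J\le4$. For larger $J$ it follows by induction from (\ref{eq:rec}), as
\[
\frac18\cdot\frac{2C_1}{(J/2)^2}+\frac{C_1}{J^2}=\frac{2C_1}{J^2}.
\]
Finally, let a chain have $n\ge2$ points and diameter $R$. Its extreme labels show that $R^2\ge n-1$. Choose $J\ge1$ with $2^{J-1}\le R<2^J$. Then $4^J\ge n$, and a translate of the chain lies in $[0,2^J)^2$. Thus $n\le8C_1R^2/J^2$ with $J\ge\frac12\log_2n$, which proves the second assertion.
\end{IEEEproof}

\subsection{Fitting one potential to all the data}
\begin{lemma}\label{lem:defect}
Let $\{(a_i,g_i)\}$ be a $K$-cyclically monotone data set with defect $\varepsilon$, and suppose that the points $a_i+g_i$ have diameter at most $D$. Then $\varepsilon\le D^2/(4(K-2))$. Moreover, $\varepsilon=0$ if $d=1$, and $\varepsilon\le CD^2/\rho_d(K)^2$ if $d\ge2$.
\end{lemma}

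\begin{IEEEproof}
On the line, cycles of length two show that the $a_i$ and the $g_i$ are similarly ordered. The rearrangement inequality then gives $\varepsilon=0$.

In general we may assume $\varepsilon>0$. Taking $s=0$ and $t=K-1$ in (\ref{eq:spread}) gives the first bound, and with it the case $d\ge3$. For $d=2$, give the point $y_{2k}/(2\sqrt\varepsilon)$ the label $k$, where $0\le2k<K$. These $\lceil K/2\rceil$ points form a chain by (\ref{eq:spread}), because $2m-1\ge m$ for $m\ge1$. The chain has diameter at most $D/(2\sqrt\varepsilon)$. By Theorem~\ref{thm:chain}, this is at least $c\sqrt K\log K$.
\end{IEEEproof}

\begin{theorem}\label{thm:upper}
Let $K\ge3$ and $0\le l<L$. Let $S$ be a $K$-wise $\F_{l,L}$-integrable data set whose inputs have diameter at most $D$. There is $\phi\in\F_{l,L}$ such that $\eta=\max_i\|\nabla\phi(x_i)-z_i\|$ satisfies
\begin{equation}\label{eq:explicit}
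\eta\le\frac{(L-l)D}{2\sqrt{K-2}}.
\end{equation}
For this $\phi$, we have $\eta=\exc(S)=0$ if $d=1$. If $d\ge2$, then
\begin{equation}\label{eq:upper}
\eta\le C\,\frac{(L-l)D}{\rho_d(K)},\qquad
\exc(S)\le C\,\frac{(L-l)^2D^2}{L\,\rho_d(K)^2}.
\end{equation}
\end{theorem}

\begin{IEEEproof}
Put $g_i=(z_i-lx_i)/(L-l)$ and $a_i=x_i-g_i$. On any set of at most $K$ indices there are values $f_i$ for which the triples $(x_i,f_i,g_i)$ satisfy (\ref{eq:interp}). With $\tilde f_i=f_i-\frac12\|g_i\|^2$, that inequality reads
\[
\tilde f_j-\tilde f_i\ge\ip{g_i}{a_j-a_i}.
\]
Summing around cycles shows that $\{(a_i,g_i)\}$ is $K$-cyclically monotone. Since $a_i+g_i=x_i$, its defect $\varepsilon$ obeys Lemma~\ref{lem:defect}.

Take $v_i$ from (\ref{eq:slack}), and define
\begin{align*}
\psi(a)&=\max_i\{v_i+\ip{g_i}{a-a_i}\},\\
F(x)&=\min_a\{\psi(a)+\tfrac12\|x-a\|^2\}.
\end{align*}
The Moreau envelope $F$ belongs to $\F_{0,1}$, and the minimizer $a^*$ satisfies $\nabla F(x)=x-a^*\in\partial\psi(a^*)$ \cite{moreau}. For $x=x_j$, we get from (\ref{eq:slack})
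\begin{align*}
v_j+\varepsilon\ge\psi(a_j)&\ge\psi(a^*)+\ip{x_j-a^*}{a_j-a^*}\\
&\ge v_j+\ip{x_j-g_j-a^*}{a_j-a^*}\\
&=v_j+\|a_j-a^*\|^2.
\end{align*}
Here $a_j-a^*=\nabla F(x_j)-g_j$. Hence $\phi=\frac l2\|\cdot\|^2+(L-l)F$ has $\eta\le(L-l)\sqrt\varepsilon$. This proves all the assertions about $\eta$. If $\eta=0$, then $S$ is cyclically monotone and $\exc(S)=0$.

It remains to bound the excess for $d\ge2$. Suppose first that $l\ge L/2$. With $r=\|x_j-x_i\|$, strong convexity gives
\begin{align*}
\ip{z_i}{x_j-x_i}&\le\phi(x_j)-\phi(x_i)-\tfrac l2r^2+\eta r\\
&\le\phi(x_j)-\phi(x_i)+\eta^2/(2l).
\end{align*}
By (\ref{eq:exc}), $\exc(S)\le\eta^2/l\le2\eta^2/L$, as required.

Now suppose that $l<L/2$. The data $(x_i,z_i/L)$ are $K$-cyclically monotone. Every two pairs of $S$ are integrable, so the points $x_i+z_i/L$ have diameter at most $2D$. Lemma~\ref{lem:defect} and (\ref{eq:exc}) give $\exc(S)\le CLD^2/\rho_d(K)^2$. This suffices, because $L\le4(L-l)^2/L$.
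\end{IEEEproof}

The defect and the numbers $v_i$ can be computed in $O(n^3+n^2d)$ arithmetic operations \cite{karp}. The map $\nabla\phi$ is $L$-Lipschitz on all of $\R^d$. Evaluating it is a convex quadratic program that involves all $n$ pairs.

\section{Matching examples}
We place the inputs on a long closed curve and add a small tangential field to a multiple of the identity. The field has positive circulation, which a gradient cannot have. However, any $K$ samples leave many pieces of the curve unobserved, and we can cancel the circulation by reversing the field on those pieces. The curve must be spread out enough that the resulting potential has bounded second derivatives.

\subsection{The curve}
Let $d\in\{2,3\}$ and $b=3^{d/2}$. Define $s_0=1$ and $s_i=3s_{i-1}+2b^i$. Induction gives $b^i\le s_i\le b^{2i}$ and
\begin{equation}\label{eq:side}
s_i=(2i+1)b^i\quad(d=2),\qquad s_i\le5b^i\quad(d=3).
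\end{equation}

We use Peano's ordering of the unit cubes of $[0,3]^d$. Consecutive cubes share a facet, and one directed main diagonal is chosen in each cube so that the diagonals form a path from $0$ to $(3,\dots,3)$. In dimension one such an ordering is obvious. To add a dimension, follow the previous path forward in the first layer, backward in the second and forward in the third. Within each layer, let the new coordinate alternate between the bottom and the top. A layer has an odd number of cubes, so the path enters it at the bottom and leaves it at the top.

We now define polygonal arcs $\Gamma_i\subset[0,s_i]^d$ from $0$ to $s_i\mathbf1$, where $\mathbf1=(1,\dots,1)$. The arc $\Gamma_0$ is the diagonal of the unit cube. For $i\ge1$, cut each side of $[0,s_i]^d$ into intervals of lengths
\[
s_{i-1},\quad b^i,\quad s_{i-1},\quad b^i,\quad s_{i-1}.
\]
Products of the first, third and fifth intervals form $3^d=b^2$ disjoint subcubes, which we take in Peano's order. In each subcube, place a congruent copy of $\Gamma_{i-1}$ that joins the ends of the chosen diagonal. Join the end of each copy to the start of the next by a segment, called a \emph{link}. A link has length $b^i$ and is normal to the two facets that it joins. The copies and the links make up $\Gamma_i$.

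The subcubes, the links and the corners of $[0,s_i]^d$ are closed faces of a rectangular grid whose spacings are at least $b^{i-1}$. Distinct links have distinct endpoints. This gives two properties.
\begin{itemize}
\item[(G1)] Any two of these faces that are disjoint are at distance at least $b^{i-1}$.
\item[(G2)] Subcubes and links are pairwise disjoint, except where a link is attached to an end $e$ of the arc in a subcube. In that case $\|p-e\|\le\|p-q\|$ for all $p$ in the subcube and $q$ on the link.
\end{itemize}

Fix $J\ge1$, and put $N=b^{2J}$ and $s=s_J$. The arc $\Gamma_J$ contains $N$ disjoint copies of $\Gamma_0$, which we call its \emph{diagonals}. Its length is at most
\[
N\Big(\sqrt d+\sum_{i\ge1}b^{2-i}\Big)\le9N.
\]
Close it by a \emph{return path}. This path goes straight from $s\mathbf1$ to $2s\mathbf1$, then along $d$ edges of the cube $[-s,2s]^d$ to $-s\mathbf1$, and then straight to $0$. Its length is at most $13s\le13N$. The resulting closed curve $\Gamma$ has length $\Lambda\le22N$ and diameter at most $6s$.

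\subsection{A family of potentials on the curve}
Parametrize the $k$th diagonal in the direction of travel as $p_k+\theta e_k$, where $0\le\theta\le1$ and $\|e_k\|^2=d$. For $\sigma\in[-1,1]^N$, define
\[
w_\sigma(p_k+\theta e_k)=6\sigma_k\,\theta(1-\theta)\,e_k/d,
\]
and let $w_\sigma=0$ on the rest of $\Gamma$. This field has norm at most $3/2$, vanishes at the ends of each diagonal, and is $3$-Lipschitz with respect to arc length. Its line integral over the $k$th diagonal is $\sigma_k$.

For $p\in\Gamma_J$, let $u_\sigma(p)$ be the line integral of $w_\sigma$ along $\Gamma_J$ from $0$ to $p$. If $\sum_k\sigma_k=0$, then $u_\sigma$ vanishes at both ends of $\Gamma_J$, and we set $u_\sigma=0$ on the return path.

\begin{lemma}\label{lem:jet}
Let $\lambda=1/250$ and $\sigma\in[-1,1]^N$. There is $F\in\F_{0,1}$ with
\begin{equation}\label{eq:jet}
F(p)=\tfrac14\|p\|^2+\lambda u_\sigma(p),\quad\nabla F(p)=\tfrac12p+\lambda w_\sigma(p)
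\end{equation}
for all $p\in\Gamma_J$. If $\sum_k\sigma_k=0$, then $F$ can be chosen so that (\ref{eq:jet}) holds on all of $\Gamma$.
\end{lemma}

\begin{IEEEproof}
We omit the subscript $\sigma$. Call a pair $p,q$ \emph{flat} if
\begin{equation}\label{eq:flat}
\begin{aligned}
|u(p)-u(q)|&\le27\|p-q\|^2,\\
\|w(p)\|+\|w(q)\|&\le3\|p-q\|.
\end{aligned}
\end{equation}
We first show that every pair not on a common diagonal is flat.

(a) Suppose that $p,q$ lie in a copy of $\Gamma_i$ with $i\ge1$, and that $\|p-q\|\ge b^{i-1}$. The copy has $b^{2i}$ diagonals, so $|u(p)-u(q)|\le b^{2i}\le27\|p-q\|^2$. Also $\|w(p)\|+\|w(q)\|\le3\le3\|p-q\|$. Thus the pair is flat.

(b) Let $e$ be an end of a copy of $\Gamma_i$, and let $p$ lie in that copy. We show by induction on $i$ that $p,e$ is flat. For $i=0$, this follows from $w(e)=0$ and the Lipschitz bound. For $i\ge1$, use the induction hypothesis if $p$ lies in the subarc containing $e$. Otherwise $p$ lies in a subcube or link that does not contain $e$, and (G1) and (a) apply.

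(c) Let $p,q\in\Gamma_J$ not lie on a common diagonal. Take a smallest copy of some $\Gamma_i$ that contains both. Then $i\ge1$, and the points are not in the same subarc. If they lie on one link, the left sides of (\ref{eq:flat}) vanish. If they lie in disjoint subcubes or links, use (G1) and (a). In the remaining case, one point, say $p$, lies in a subarc, and $q$ lies on a link attached to its end $e$. Then $u(q)=u(e)$ and $w(q)=w(e)=0$, so (G2) and (b) show that the pair is flat.

(d) Suppose that $\sum_k\sigma_k=0$ and that $q$ lies on the return path. If $p$ does too, the left sides of (\ref{eq:flat}) vanish. So let $p\in\Gamma_J$. If $q$ lies on a straight piece attached to an end $e$ of $\Gamma_J$, then $\ip{p-e}{q-e}\le0$. Hence $\|p-e\|\le\|p-q\|$, and (b) applies. Otherwise $\|p-q\|\ge s\ge b^J$, while $|u(p)|\le b^{2J}$, and the pair is flat as in (a).

Now put
\[
R(p,q)=u(q)-u(p)-\tfrac12\ip{w(p)+w(q)}{q-p}.
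\]
For all pairs,
\[
|R(p,q)|\le30\|p-q\|^2,\quad\|w(p)-w(q)\|\le3\|p-q\|.
\]
For flat pairs this follows from (\ref{eq:flat}). On a common diagonal it holds because $u(q)-u(p)$ is the integral of the $3$-Lipschitz field $w$ along the segment from $p$ to $q$. For the values and gradients in (\ref{eq:jet}), the left side of (\ref{eq:interp}) equals
\[
\tfrac18\|p-q\|^2+\lambda R(p,q)-\tfrac12\lambda^2\|w(p)-w(q)\|^2.
\]
This is nonnegative, since $\frac18-30\lambda-\frac92\lambda^2>0$. The interpolation theorem now provides $F$.
\end{IEEEproof}

Take $d=2$ and all $\sigma_k=1$, and label the starting points of the diagonals by the values of $u_\sigma$. By (\ref{eq:flat}), these points form a chain after dilation by $\sqrt{27}$. It has $N=9^J$ points and, by (\ref{eq:side}), diameter $O(\sqrt N\log N)$. So Theorem~\ref{thm:chain} has the right order.

\subsection{The lower bound}
\begin{theorem}\label{thm:lower}
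Let $d\ge2$, $K\ge3$, $0\le l<L$ and $D>0$. There is a $K$-wise $\F_{l,L}$-integrable data set $S$ in $\R^d\times\R^d$, with $n\le CKL/(L-l)$ pairs and inputs of diameter at most $D$, such that
\begin{equation}\label{eq:low1}
\exc(S)\ge c\,\frac{(L-l)^2D^2}{L\,\rho_d(K)^2}.
\end{equation}
Moreover, every cyclically monotone family $\{(x_i,z_i')\}$ with the same inputs satisfies
\begin{equation}\label{eq:low2}
\frac1n\sum_{i=1}^n\|z_i-z_i'\|\ge c\,\frac{(L-l)D}{\rho_d(K)}.
\end{equation}
In particular, (\ref{eq:low2}) holds for $z_i'\in\partial\phi(x_i)$, for any convex function $\phi$.
\end{theorem}

\begin{IEEEproof}
First let $d\in\{2,3\}$. Choose the least $J\ge1$ with $N=3^{dJ}\ge2K$, so that $N\le54K$. Let $w$ be the field with all $\sigma_k=1$, and put
\[
\kappa=\lambda(L-l),\qquad n=\lceil1000LN/\kappa\rceil.
\]
Take $x_1,\dots,x_n$ in order along $\Gamma$, equally spaced in arc length, and set
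\[
z_i=\tfrac12(L+l)x_i+\kappa\,w(x_i).
\]

\emph{Every $K$ pairs pass the test.} Given at most $K$ inputs, choose $K$ diagonals that include all those containing one of these inputs. Let $\sigma_k=1$ on the chosen diagonals and $\sigma_k=-K/(N-K)$ on the others. Then $\sigma\in[-1,1]^N$, $\sum_k\sigma_k=0$, and $w_\sigma=w$ at the given inputs. Take $F$ from Lemma~\ref{lem:jet}. The function $\frac l2\|\cdot\|^2+(L-l)F$ belongs to $\F_{l,L}$ and has gradient $z_i$ at each given input $x_i$.

\emph{The full cycle has a large gain.} Write $\Delta_i=x_{i+1}-x_i$, with $x_{n+1}=x_1$, so that $\|\Delta_i\|\le\Lambda/n$. The line integral of $w$ around $\Gamma$ is $N$, and $w$ is $3$-Lipschitz in arc length. Hence
\[
\sum_i\ip{w(x_i)}{\Delta_i}\ge N-\frac{3\Lambda^2}{2n}.
\]
Also $\sum_i\ip{x_i}{\Delta_i}=-\frac12\sum_i\|\Delta_i\|^2\ge-\Lambda^2/(2n)$. Since $\frac14(L+l)+\frac32\kappa\le L$ and $\Lambda\le22N$, we obtain
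\begin{equation}\label{eq:gain}
\sum_i\ip{z_i}{\Delta_i}\ge\kappa N-\frac{484LN^2}n\ge\frac{\kappa N}2.
\end{equation}
Using the cyclic shift in (\ref{eq:exc}) gives
\[
\exc(S)\ge\frac{\kappa N}n\ge\frac{\kappa^2}{2000L}.
\]
If $\{(x_i,z_i')\}$ is cyclically monotone, then $\sum_i\ip{z_i'}{\Delta_i}\le0$. Subtracting this from (\ref{eq:gain}) yields
\[
\frac1n\sum_i\|z_i-z_i'\|\ge\frac{\kappa N}{2\Lambda}\ge\frac\kappa{44}.
\]

\emph{Rescaling.} Multiply all inputs and features by $\gamma=D/(6s_J)$. This preserves integrability, because $\gamma^2\phi(\cdot/\gamma)\in\F_{l,L}$ whenever $\phi\in\F_{l,L}$. The inputs now have diameter at most $D$. Feature errors are multiplied by $\gamma$, and the excess by $\gamma^2$. By (\ref{eq:side}) and $N\le54K$, we have $s_J\le C\rho_d(K)$. This proves (\ref{eq:low1}) and (\ref{eq:low2}).

For $d>3$, place the three-dimensional example in a coordinate subspace. Extend each potential by adding $l/2$ times the squared norm of the remaining coordinates. The argument from (\ref{eq:gain}) onward is unchanged.
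\end{IEEEproof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} together establish Table~\ref{tab}.

\subsection{Consequences}
Suppose that OTAD is run with the exact CIP solver on the data of Theorem~\ref{thm:lower}. Every set of $K$ neighbors passes its test, so the model never relaxes $l$ or $L$ and never deletes a point. This holds for the Euclidean metric and for any learned metric. Even so, every optimal transport map for the quadratic cost misses the training features by the mean error in (\ref{eq:low2}).

The next consequence requires no smoothness. It gives the worst-case accuracy of local search for the assignment problem with squared Euclidean cost.

\begin{corollary}
Let $K\ge3$. Consider finite matchings $\{(x_i,z_i)\}$ in $\R^d$ such that the $x_i$ and the $z_i$ each have diameter at most one and no exchange among at most $K$ pairs lowers the cost. The supremum of their excess transport cost is zero for $d=1$, $\Theta(1/(K\log^2K))$ for $d=2$, and $\Theta(1/K)$ for $d\ge3$. The implied constants are absolute.
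\end{corollary}

\begin{IEEEproof}
The upper bounds follow from (\ref{eq:exc}) and Lemma~\ref{lem:defect} with $D=2$. For the lower bounds, use Theorem~\ref{thm:lower} with $l=0$ and $L=D=1$. These data are $K$-cyclically monotone. Their features have diameter at most one, because every two pairs are $\F_{0,1}$-integrable.
\end{IEEEproof}

Finally, the planar arguments give a quantitative Sard theorem at the borderline smoothness.

\begin{corollary}\label{cor:sard}
Let $0<\delta\le1/2$, and let $f:[0,1]^2\to\R$ have a $1$-Lipschitz gradient. Then the set
\[
V=\{f(x):\|\nabla f(x)\|\le\delta\}
\]
has Lebesgue measure at most $C/\log^2(1/\delta)$. For each such $\delta$, there is such an $f$ for which $V$ contains an interval of length $c/\log^2(1/\delta)$.
\end{corollary}

\begin{IEEEproof}
Take a maximal set $v_1<\dots<v_m$ in $V$ with consecutive gaps at least $2\delta^2$. Then $V$ has measure at most $4\delta^2m$. Choose $y_t$ with $f(y_t)=v_t$ and $\|\nabla f(y_t)\|\le\delta$. For $t\ne t'$ and $r=\|y_t-y_{t'}\|$, Taylor's inequality gives
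\[
2\delta^2|t-t'|\le\delta r+\tfrac12r^2\le\tfrac12\delta^2+r^2.
\]
So the points $y_t/\delta$, labeled by $t$, form a chain. It lies in $[0,2^J)^2$, where $1/\delta<2^J\le2/\delta$. Theorem~\ref{thm:chain} gives $m\le C\delta^{-2}/\log^2(1/\delta)$, which proves the upper bound.

For the lower bound, take $d=2$, $J=\lceil\log_3(1/\delta)\rceil$ and all $\sigma_k=1$ in Lemma~\ref{lem:jet}. Adding (\ref{eq:interp}) for the two orders of a pair shows that $f_0=F-\frac14\|\cdot\|^2$ has a $\frac12$-Lipschitz gradient. The same is true of $f(x)=f_0(s_Jx)/s_J^2$. On the arc $\Gamma_J/s_J\subset[0,1]^2$, we have $\|\nabla f\|\le1/s_J\le\delta$. The values of $f$ on this arc fill an interval of length $\lambda9^J/s_J^2=\lambda/(2J+1)^2$.
\end{IEEEproof}

\section{Conclusion and discussion}
We have determined the worst-case order of the gap between convex integration on every $K$ points and convex integration on a whole finite data set. The feature error is of order $K^{-1/2}$ from dimension three onward, smaller by one logarithm in the plane, and zero on the line. For fixed $l$ and $L$, data sets with $O(K)$ pairs attain these orders. Three questions remain.

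\textbf{Exact constants}: The bound (\ref{eq:explicit}) is explicit and applies to neighbor sets of practical size. The constants in our lower bounds and in the planar upper bound are not optimized, and those results are informative mainly for large $K$. We do not know the best constant in (\ref{eq:explicit}).

\textbf{Testing only nearest neighbors}: Theorem~\ref{thm:lower} applies to every rule for choosing neighbors, whereas Theorem~\ref{thm:upper} assumes that all $K$-subsets pass. It would be useful to find conditions on the inputs under which a much smaller family of tests gives the same guarantee.

\textbf{Features of trained networks}: Our examples show what the tests can miss. They do not show that training produces such features. The defect of a training set can be computed in polynomial time, so this question can be examined directly for a given network.

\end{document}
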